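# Complete Verification of Sigmoid and Tanh Networks in Time Quasi-Linear in the Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for the local robustness of feed-forward networks whose hidden nodes are any mixture of ReLU, Sigmoid and Tanh. The algorithm is sound, certifies every safe instance, and returns a counter-example whenever the robustness margin $\mu$ is negative. Let $p$ be the bit size of the data plus $\log(1/|\mu|)$. With $N$ hidden nodes, $n$ inputs, a first weight matrix of rank $r$ and a fixed number of classes, the running time is $2^{O(N^4\log N)}\,n^{r+O(1)}\,p\,(\log p)^{O(N)}$. For every architecture this is $p^{1+o(1)}$, whereas node splitting with linear relaxations can require $2^{\Omega(Np)}$ branches. Under the Exponential Time Hypothesis, the exponent of $n$ is optimal up to a constant factor.

## 1 INTRODUCTION

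A verifier for neural networks is most useful when its answers are correct and the effort needed to reach them can be bounded in advance. For ReLU networks both guarantees are available. Henriksen and Lomuscio [10, Theorems 1 and 2] show that their algorithm VeriNet is sound, and that it certifies every safe ReLU network with $N$ hidden nodes within $2^N$ branches. Each branch is handled by linear programming, so a small margin between the classes costs little.

For Sigmoid and Tanh networks they prove soundness only. No split makes such a node linear, and refinement must continue until the relaxation error is below the margin $\mu$. This can take time exponential in the *precision* $p$, the bit size of the data plus $\log(1/|\mu|)$, even with two hidden nodes.

We extend the completeness theorem to all three activation functions, with a running time of $p^{1+o(1)}$ for every architecture. The exponent is optimal, since the data must be read. The proof has three parts. Firstly, node splitting and a penalty function reduce verification to finding well-conditioned zeros of certain transcendental systems. Secondly, we solve these systems by removing one transcendental equation at a time. Thirdly, we show that each removal needs only $O(\log p)$ recursive calls for a fixed architecture. The size of the network therefore enters the exponent of $\log p$ and not that of $p$.

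Section 2 fixes notation and lists the results we cite. Section 3 develops the equation solver. Section 4 gives the verification algorithm and the main theorems, and Section 5 gives lower bounds.

**Related work.** Branch and bound with linear relaxations is applied to smooth activations in [10] and in GenBaB [21]. It is known that instances with $\mu\neq0$ can be decided. This follows from $\delta$-decision procedures [9, 13], from Lipschitz optimisation [20], and from the recent step envelopes of Li et al. [16, Corollary 1]. These arguments refine a mesh until its width is comparable to $|\mu|$, and so give bounds exponential in $p$.

A better bound follows from standard tools. One can replace each activation by a piecewise polynomial of high degree and apply real algebraic geometry [1]; compare [14] on maximising analytic functions. This is polynomial in $p$ for a fixed architecture, but the exponent grows with the architecture. We know of no earlier polynomial bound whose exponent is independent of it.

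Our recursion follows Khovanskii's use of Rolle's theorem [15], which Bates and Sottile [2] turned into a curve-tracing algorithm. Their complexity theorem counts the curves traced for generic data. We bound the bit complexity in the worst case, and we search the curves instead of tracing them. Combining geometric binary search with Newton's method is an idea of Ye [22], also used by Rojas and Ye [19]. Lemma 2 is an elementary quantitative Sard theorem in the spirit of Yomdin [23].

The result has three limitations. The algorithm need not terminate on unsafe instances with $\mu=0$ exactly; exact verification for a slightly larger set of activations is equivalent to Tarski's exponential function problem [12]. For pure ReLU networks, the bound of [10] remains preferable. Finally, the dependence on $N$ makes the contribution a theoretical one.

## 2 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\log$ for the binary logarithm. Time means bit operations. A collection of rationals has *height* $B$ if it can be written with a common denominator so that this denominator and all numerators are at most $2^B$ in absolute value. The Sigmoid $\sigma(z)=1/(1+e^{-z})$ acts on vectors coordinatewise. It satisfies $\sigma'=\sigma(1-\sigma)$ and $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$.

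Let $f:\mathbb R^n\to\mathbb R^{n'}$ be a layered feed-forward network with an affine output layer and $N\ge2$ hidden nodes, each ReLU, Sigmoid or Tanh. Let $r\le\min(n,N)$ be the rank of its first weight matrix.

**Definition 1** (Local robustness). *An instance consists of $f$, a box $X=\prod_i[l_i,u_i]$ and a class $c$. Put*
$$\gamma(x)=\min_{t\ne c}\big(f(x)_c-f(x)_t\big),\qquad \mu=\min_{x\in X}\gamma(x).$$
*The instance is safe if $\gamma>0$ on $X$. A counter-example is a point $x\in X$ with $\gamma(x)\le0$.*

This is the notion used in [10]. By compactness, an instance is safe exactly when $\mu>0$. The weights, biases and bounds have height $B$, where we take $B\ge2+\log(nN)$.

We use three published results.

**Fact A** (Khovanskii [15]; see [8, Section 3]). *Let a subset of $\mathbb R^{O(m)}$ be defined by $O(m)$ equations and non-strict inequalities. Suppose these are polynomials of degree at most $D\ge2$ in the coordinates and in the Sigmoids of $m$ of the coordinates. Then the set has at most $2^{m^2}(mD)^{O(m)}$ connected components, with explicit constants.*

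Here the Sigmoids form a Pfaffian chain of length $m$, and inequalities become equations by adding squared slack variables.

**Fact B** (Davenport [5]). *Let $A\subseteq[0,M]^m$ be compact. Suppose every axis-parallel line meets $A$, and each projection of $A$ to a coordinate subspace, in at most $h$ intervals. Then $A$ contains at most $\operatorname{vol}A+(M+h)^m-M^m$ integer points.*

**Fact C** ([1, Chapter 13] and [17]). *Given $m$ polynomials in $m$ variables, of degree at most $d$ and height $\tau$, one can compute in time $(md)^{O(m)}\tau\log^{O(1)}\tau$ a list of $(md)^{O(m)}$ points. The list contains a $2^{-\tau}$-approximation of every real common zero with non-zero Jacobian determinant.*

To obtain Fact C, run the sample-point algorithm of [1] on the polynomials and their Jacobian determinant. It uses $(md)^{O(m)}$ operations on integers with $\tau(md)^{O(m)}$ bits. Its univariate representations are then evaluated by the root refinement of [17].

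We also use that arithmetic, $\sigma$ and $\sigma^{-1}$ can be evaluated to $\tau$ bits, on $\tau$-bit arguments, in time $\tau\log^{O(1)}\tau$ [3].

Call a map *$q$-bounded* if its first and second derivatives have operator norm at most $2^q$. We need the following standard form of the inverse function theorem.

**Lemma 1.** *Let $H:\mathbb R^m\to\mathbb R^m$ be $q$-bounded with $q\ge1$, let $|\det DH(z_0)|\ge2^{-q}$, and put $\theta=2^{-5mq}$. Then $H$ is injective on the closed ball of radius $\theta$ about $z_0$. If $|y-H(z_0)|\le\theta$, there is $z$ with $H(z)=y$, $\det DH(z)\ne0$ and $|z-z_0|\le|y-H(z_0)|/\theta$.*

*Proof.* The least singular value of $DH(z_0)$ is at least $\lambda=2^{-mq}$. On the ball of radius $\rho=\lambda2^{-q-1}\ge\theta$ we have $\|DH-DH(z_0)\|\le\lambda/2$. Hence on this ball $DH$ is invertible, $H$ is injective, and $z\mapsto z-DH(z_0)^{-1}(H(z)-y)$ is $\frac12$-Lipschitz. This map sends the ball of radius $2|y-H(z_0)|/\lambda\le\rho$ into itself, so it has a fixed point there. □

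## 3 SIGMOID SYSTEMS

A *$\sigma$-polynomial* is a function $P(\sigma(z))$ with $P$ a polynomial. Its partial derivatives are again $\sigma$-polynomials, so they are bounded on all of $\mathbb R^m$.

**Definition 2.** *Let $m,d\ge2$, $0\le k\le m$ and $p\ge md$ be integers. An $(m,k,d,p)$-system is a map $F:\mathbb R^m\to\mathbb R^m$ of the form*
$$F_i(z)=\lambda_i\cdot z+P_i(\sigma(z)),$$
*where $\deg P_i\le d$, the coefficients have height $p$, and at most $k$ of the vectors $\lambda_i$ are non-zero. A zero $z$ is non-degenerate if $\det DF(z)\neq0$. It is regular if $\|z\|_\infty\le p$ and $|\det DF(z)|\ge2^{-p}$.*

**Definition 3.** *A solution list for $F$ is a list of rational points $\tilde z_1,\tilde z_2,\dots$ for which there are distinct non-degenerate zeros $z_1,z_2,\dots$, including all regular zeros, with $|\tilde z_i-z_i|\le2^{-p}$.*

We compute a solution list by induction on $k$. Dropping one equation leaves a curve, on which we look for the zeros of the dropped equation. The section establishes three points.

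1. A small grid contains a perturbation that makes a given system well-conditioned (Lemma 2).
2. The zeros of several monotone functions can be located with few queries, even if the answers do not say which value belongs to which function (Lemma 3).
3. The curve can be cut into arcs to which this search applies, and each query is a system with a smaller $k$ (Lemmas 5–7).

**Lemma 2.** *Let $q\ge m\ge2$ and $J\le2^q$ be integers. Let $H_1,\dots,H_J:\mathbb R^m\to\mathbb R^m$ be polynomial of degree at most $D$ in $(z,\sigma(z))$, and $q$-bounded on $Z=[-2q,2q]^m$. Put $\eta=2^{-8m^2q}$. There is a power of two $M\le J2^{m^2}(mD)^{O(m)}$, computable from $J,m,D$, such that the grid*
$$\Gamma=2^{-q}\{1,1+1/M,\dots,2\}^m$$
*contains a point $v$ satisfying, for all $i$ and all $z\in Z$,*
$$|H_i(z)-v|\le\eta\ \Longrightarrow\ |\det DH_i(z)|>\eta .$$

We call such a point *good*.

*Proof.* Let $A$ be the compact set of points of $[2^{-q},2^{1-q}]^m$ that are not good. Put $\rho=2^{-8mq}$, so that $\eta=\rho^m\le\rho^2$. Divide $Z$ into $(4q/\rho)^m$ cubes of side $\rho$.

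Suppose a cube contains $z_0$ with $|\det DH_i(z_0)|\le\eta$. Then the least singular value of $DH_i(z_0)$ is at most $\rho$. By Taylor's theorem, the $\eta$-neighbourhood of the image of the cube lies in a rectangular box with one side $6m2^q\rho^2$, along the corresponding left singular vector, and the other sides $6m2^q\rho$. Since $24mq\le2^{4q}$,
$$\operatorname{vol}A\le J(24mq2^q)^m\rho\le2^{q-3mq}\le2^{-mq}/4 .$$

Consider the intersection of an axis-parallel line with $A$ or with a coordinate projection of $A$. It is a continuous image of the union, over $i$, of the sets
$$\{(z,y)\in Z\times[2^{-q},2^{1-q}]^m:\ |H_i(z)-y|^2\le\eta^2,\ (\det DH_i(z))^2\le\eta^2\}$$
with some coordinates of $y$ fixed. By Fact A it has at most $h=J2^{m^2}(mD)^{O(m)}$ components.

Let $M$ be the least power of two with $M\ge4mh$. After rescaling, Fact B shows that $A$ contains at most $(\frac14+e^{1/4}-1)M^m<M^m$ points of $\Gamma$. □

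The size of the grid does not depend on $q$, so we can afford to try all its points. We turn to the search.

**Lemma 3.** *Let $q\ge2$ be an integer and $\epsilon=2^{-10q}$. Let $0\le a<b\le1$ be multiples of $\epsilon$. Let $g_1,\dots,g_J\in C^2[a,b]$ satisfy*
$$2^{-q}\le g_i'\le2^q,\qquad |(\ln g_i')'(t)|\le\frac{q}{\min(t-a,\,b-t)}\quad(a<t<b).$$
*Suppose an oracle, given a multiple $t\in[a,b]$ of $\epsilon$, reports the $J$ numbers $g_i(t)/g_i'(t)$ in arbitrary order, as multiples of $\epsilon$ with error at most $\epsilon$. Then $O(J^2\log q)$ queries suffice to compute at most $2J+2$ multiples of $\epsilon$ such that every zero of every $g_i$ is within $2^{-q}$ of one of them.*

*Proof.* Let $t_i$ be the zero of $g_i$. If there is none, put $t_i=a$ when $g_i>0$ and $t_i=b$ when $g_i<0$. Number the functions so that $t_1\le\dots\le t_J$, and put $\delta=2^{-8q}$. If $|t-t_i|>\delta$, then $|g_i(t)/g_i'(t)|>\epsilon$, so the reported value has the sign of $t-t_i$.

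Fix $l$. Declare $t\in[a,b]$ *high* if at least $l$ reported values are positive, and *low* otherwise. Points above $b$ are high and points below $a$ are low. This compares $t$ with $t_l$ correctly whenever $|t-t_l|>\delta$.

We output $a$ and $b$. It remains to treat the case where $t_l$ is a zero and $2^{-q}<\Delta:=t_l-a\le b-t_l$. The procedure below, and its mirror image starting from $b$, are run for every $l$. A run is abandoned if one of its steps cannot be carried out.

*Binary search.* Let $Q$ be the least power of two with $Q\ge256q$. Consider the $O(q^2)$ points
$$a+2^{-i}(1+j/Q),\qquad 0\le i\le q+1,\quad 0\le j<Q.$$
The smallest is low and the largest is high. With $O(\log q)$ queries we find neighbours $t^-<t^+$ with $t^-$ low and $t^+$ high. Their distance is at least $\delta$ and at most $(t^--a)/Q\le2\Delta/Q$. Thus $e_0=2(t^+-t^-)$ satisfies
$$|t^--t_l|\le e_0\le\Delta/(64q).$$
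Within distance $e_0$ of $t_l$ we therefore have $|(\ln g_l')'|\le2q/\Delta\le1/(32e_0)$.

*Newton steps.* Suppose we know $t$ with $|t-t_l|\le e$, where $2^{-q}<e\le e_0$. Put $e'=e^2/(2e_0)$, so that $e'\ge2^{-2q-1}\ge16\delta$. By the mean value theorem, $g_l(t)=g_l'(\xi)(t-t_l)$ for some $\xi$ between $t$ and $t_l$. Also $|g_l'(\xi)/g_l'(t)-1|\le e/(16e_0)$. Hence
$$|t-g_l(t)/g_l'(t)-t_l|\le e'/8 .$$

Query $t$ and subtract each reported value from $t$. This gives $J$ proposals, one of which is within $e'/4$ of $t_l$. Accept a proposal $t'$ if $t'-e'/2$ is low and $t'+e'/2$ is high. The proposal just mentioned is accepted, and every accepted proposal is within $e'/2+\delta\le e'$ of $t_l$. Continue with $e'$ and any accepted proposal.

The ratio $e/(2e_0)$ starts at $1/2$ and is squared at each step. So $e\le2^{-q}$ after $O(\log q)$ steps, each using at most $2J+1$ queries. All values of $e$ are powers of two, and all query points are multiples of $\epsilon$. □

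We now fix an $(m,k,d,p)$-system $F$ and introduce the scales
$$p_i=(\kappa m)^ip,\qquad\varepsilon_i=2^{-p_i}\qquad(1\le i\le7).$$
Here $\kappa$ is a sufficiently large absolute integer. The implied constants in the estimates of Lemmas 4–7 do not depend on $\kappa$. Any quantity of size $2^{O(mp_i)}$ in them is therefore at most $2^{p_{i+1}}$.

Each $P_i$ has at most $(d+1)^m\le2^p$ monomials. Thus $F$ is $O(p)$-bounded, and $\det DF$ is $2^{p_1}$-Lipschitz. The next lemma lets us tolerate spurious and repeated points.

**Lemma 4.** *Suppose a list of candidates contains a point within $3\varepsilon_2$ of each regular zero of $F$. Then a solution list can be extracted by evaluating $F$ and $\det DF$ at each candidate and comparing it with the candidates already kept.*

*Proof.* Evaluate accurately enough to accept all candidates with $|F|\le\varepsilon_1^3$ and $|\det DF|\ge2^{-p-1}$, and to reject all those with $|F|>2\varepsilon_1^3$ or $|\det DF|<2^{-p-2}$. Every candidate within $3\varepsilon_2$ of a regular zero is accepted.

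Apply Lemma 1 with $q=O(p)$, so that $\theta\ge\varepsilon_1$. Each accepted candidate is within $2\varepsilon_1^2$ of a non-degenerate zero, and no other zero is within $\varepsilon_1$ of the candidate. Two accepted candidates are thus at most $4\varepsilon_1^2$ apart if they belong to the same zero, and at least $\varepsilon_1/2$ apart otherwise. Keep one for each zero. □

**The case $k=0$.** Here $F=P\circ\sigma$. If $z$ is a regular zero, then $\sigma(z)$ is a non-degenerate zero of $P$ in $[2^{-2p},1-2^{-2p}]^m$. Apply Fact C with $\tau=p_3$ and keep the points in $[2^{-3p},1-2^{-3p}]^m$. On this box $\sigma^{-1}$ is $2^{3p+1}$-Lipschitz, so applying it yields candidates as in Lemma 4.

**The case $k\ge1$.** Order the equations so that $G=(F_1,\dots,F_{m-1})$ has at most $k-1$ non-zero linear parts. For a function $U$, put
$$VU=\det D(G,U)=\sum_iV_i\,\partial_iU.$$
The cofactors $V_i$ are $\sigma$-polynomials, and the vector field $V$ is tangent to the level sets of $G$.

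For each choice of $j\in\{1,\dots,m\}$ and $\omega,\nu\in\{\pm1\}$, define
$$g=\omega F_m,\qquad s=\sigma(z_j),\qquad u=Vs,\qquad w=Vg,$$
$$A=u\,Vw-w\,Vu,\qquad C=u^2w,\qquad R=(uC)^2+\nu u\,(C\,VA-A\,VC),$$
$$E=u\,w\,R\prod_{i=1}^m\sigma'(z_i),\qquad H=(G,E).$$

Where $uw\ne0$, the function $s$ is a coordinate on the level curves of $G$, and $d/ds=u^{-1}V$. Writing $\psi=\ln|w/u|$, we obtain
$$\frac{dg}{ds}=\frac wu,\qquad\frac{d\psi}{ds}=\frac AC,\qquad R=(uC)^2\Big(1+\nu\frac{d^2\psi}{ds^2}\Big).\tag{1}$$

Although $g$ may have a linear part, $u,w,R,E$ are $\sigma$-polynomials. They have degree $O(md)$ and height $O(mp)$. So they and their gradients are bounded by $2^{p_1}$, and the maps $F$, $H$ and $(G,s)$ are $p_1$-bounded. Since $E$ is a product of bounded factors,
$$E(z)\ge\varepsilon_3/2\ \Longrightarrow\ |u|,\,|w|,\,|R|,\,\sigma'(z_i)\ge\varepsilon_3^2\ \text{ and }\ \|z\|_\infty\le2p_3 .\tag{2}$$

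Let $\Gamma\subset[\varepsilon_3,2\varepsilon_3]^m$ be the grid of Lemma 2 for the single map $H$, with $q=p_3$. Write its points as $v=(v',v_m)$. If $v$ is good, then (2) and the inequality $8m^2p_3\le p_5$ give, for all $z\in\mathbb R^m$,
$$|H(z)-v|\le\varepsilon_5\ \Longrightarrow\ |\det DH(z)|>\varepsilon_5 .\tag{3}$$

The recursive calls are made on the systems
$$H-v\qquad\text{and}\qquad\Phi_t=(G-v',\,s-t),$$
where $t\in[0,1]$ is a multiple of $\varepsilon_5^{10}$. Both are $(m,k-1,\kappa md,p_7)$-systems, and regularity of their zeros refers to the parameter $p_7$.

Let $S=\{s(z):H(z)=v\}$. Evaluate $s$ on a solution list of $H-v$, round to multiples of $\varepsilon_5^{10}$ in $[0,1]$, and add the points $0$ and $1$. Call the resulting set $\tilde S$. For consecutive points $\tilde a<\tilde b$ of $\tilde S$ more than $2\varepsilon_5$ apart, call $[\tilde a+\varepsilon_5,\tilde b-\varepsilon_5]$ a *window*.

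If $v$ is good, all zeros of $H-v$ are regular by (2) and (3). Each point of $S$ is then within $\varepsilon_5/2$ of $\tilde S$, so every window is at distance at least $\varepsilon_5/2$ from $S$.

We search the set
$$K=\{z:\ G(z)=v',\ E(z)\ge v_m,\ R(z)\ge0\}.$$
By (2) it is compact, and on it $R>0$ and $uw>0$.

**Lemma 5.** *Let $v$ be good and let $[a,b]$ be a window. Then $K\cap s^{-1}[a,b]$ is a disjoint union of finitely many smooth arcs $z^i:[a,b]\to\mathbb R^m$ with $s(z^i(t))=t$. The functions $g_i=g\circ z^i$ satisfy the inequalities of Lemma 3 with $q=p_5$.*

*Proof.* Take an open interval $I\supset[a,b]$ disjoint from $S$. On $K\cap s^{-1}(I)$ we have $E>v_m$ and $R>0$, so this set is open in $\{G=v'\}$. Since $\det D(G,s)=u\ne0$, the map $s$ is a local diffeomorphism from this set to $I$. It is proper because $K$ is compact. It is therefore a finite covering, possibly empty, and a covering of an interval is trivial. This gives the arcs.

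By (1) and (2), $g_i'=w/u$ lies in $[\varepsilon_3^3,\varepsilon_3^{-3}]$. So $\psi=\ln g_i'$ satisfies $|\psi|\le3p_3$. Since $R>0$, equation (1) shows that $\nu\psi(t)+t^2/2$ is convex. Its oscillation on $[a,b]$ is at most $6p_3+1$. The derivative of a convex function at $t$ lies between the slopes of the chords from $t$ to the two endpoints. Hence
$$|\psi'(t)|\le\frac{6p_3+1}{\min(t-a,b-t)}+1\le\frac{p_5}{\min(t-a,b-t)}.\qquad\square$$

**Lemma 6.** *In the setting of Lemma 5, a solution list for $\Phi_t$ answers the oracle query of Lemma 3 at $t$.*

*Proof.* By (2), every $z^i(t)$ is a regular zero of $\Phi_t$, so it is represented exactly once in the list. We must recognise which entries represent points of $K$.

Every zero $z$ of $\Phi_t$ satisfies $|E(z)-v_m|>\varepsilon_6$. Otherwise $|H(z)-v|\le\varepsilon_6$. Then (3) and Lemma 1 with $q=p_5$ give a zero of $H-v$ within $2^{5mp_5}\varepsilon_6<\varepsilon_5/2$ of $z$. As $s$ is 1-Lipschitz, this contradicts the distance between the window and $S$.

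The entries have error at most $\varepsilon_7$, so they determine whether $E(z)\ge v_m$. When this holds, $|R(z)|\ge\varepsilon_3^2$, so they also determine the sign of $R(z)$. This decides whether $z\in K$.

Finally, $g_i/g_i'=gu/w$. By (2), this function is $2^{O(p_3)}$-Lipschitz on balls of radius $\varepsilon_7$ about points of $K$. It can therefore be reported with error at most $\varepsilon_5^{10}$. □

Algorithm 1 collects these steps. It does not know which $v$ are good. A search is abandoned if its oracle answers cannot be computed as in Lemma 6, or if it exceeds the query bound of Lemma 3.

**Algorithm 1** Solve$(F)$

```
if k = 0 then
    compute the candidates from Fact C
else for every (j, ω, ν) and every v in Γ do
    compute S̃ and the windows from Solve(H − v)
    run the search of Lemma 3 on each window   // a query calls Solve(Φ_t)
    for every t in S̃, and every t in [0,1] output by a search, do
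        add Solve(Φ_t) to the candidates
return the list extracted from the candidates by Lemma 4
```

**Lemma 7.** *Let $k\ge1$ and suppose the recursive calls return solution lists. Then every regular zero $z^*$ of $F$ is within $3\varepsilon_2$ of a candidate.*

*Proof.* At $z^*$ we have $|w|=|\sum_iV_i\,\partial_iF_m|\ge2^{-p}$. So $|V_j(z^*)|\ge2^{-O(p)}$ for some $j$. Since $\|z^*\|_\infty\le p$, also $|u|=\sigma'(z_j^*)|V_j|\ge2^{-O(p)}$.

Choose $\omega$ so that $uw>0$ at $z^*$. Then choose $\nu$ so that $R\ge(uC)^2=u^6w^2$ there. It follows that $|u|$, $R$ and $E$ are all at least $2^{-O(mp)}\ge2\varepsilon_1$ at $z^*$. Take a good $v$ for this choice of $(j,\omega,\nu)$.

Lemma 1 for $F$, with $q=p_1$, gives $z^\circ$ with $F(z^\circ)=(v',0)$ and
$$|z^\circ-z^*|\le2^{5mp_1}|v'|\le\varepsilon_2 .$$
Then $|u|,R,E\ge\varepsilon_1$ at $z^\circ$. Thus $z^\circ\in K$ and $g(z^\circ)=0$.

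If $s(z^\circ)$ lies in no window, it is within $\varepsilon_5$ of $\tilde S$. Otherwise it is a zero of some $g_i$, and by Lemmas 3, 5 and 6 it is within $\varepsilon_5$ of an output of the search. In both cases the algorithm adds Solve$(\Phi_t)$ to the candidates for some $t$ with $|t-s(z^\circ)|\le\varepsilon_5$.

Lemma 1 for $(G,s)$, with $q=p_1$, gives a zero $z$ of $\Phi_t$ with $|z-z^\circ|\le2^{5mp_1}\varepsilon_5\le\varepsilon_2$. It is regular, since $|u(z)|\ge\varepsilon_1/2$ and $\|z\|_\infty\le p+1$. So some candidate is within $\varepsilon_7$ of $z$, and hence within $3\varepsilon_2$ of $z^*$. □

**Lemma 8.** *Algorithm 1 computes a solution list of an $(m,k,d,p)$-system in time*
$$(m^md)^{O(m^3)}\,p\,(\log p)^{k+O(1)}.$$

*Proof.* Correctness follows by induction on $k$ from the case $k=0$ and Lemmas 4 and 7.

Throughout the recursion, degrees are at most $(\kappa m)^md$ and precision parameters are at most $\bar p=(\kappa m)^{7(k+1)}p$. Choose $h=(m^md)^{O(m)}$ to bound the grid parameter $M$ and the component counts of Fact A at every level. Non-degenerate zeros are isolated, so $h$ also bounds the length of every solution list and the number of arcs over a window.

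A call tries at most $4m(M+1)^m$ choices. Each has at most $h+1$ windows, and each window needs $O(h^2\log\bar p)$ queries. So a call makes $h^{O(m)}\log\bar p$ recursive calls.

Its remaining work consists of forming and evaluating $\sigma$-polynomials, filtering, and using Fact C. This takes time $h^{O(m)}\bar p\log^{O(1)}\bar p$. The recursion has depth $k\le m$, so the total is
$$(h^{O(m)}\log\bar p)^k\,h^{O(m)}\,\bar p\log^{O(1)}\bar p,$$
which is within the stated bound. □

## 4 VERIFICATION ALGORITHM

Given an instance and an integer $p\ge B$, we compute a point of $X$ at which $\gamma$ is within $2^{-p}$ of $\mu$. The procedure reduces the number of inputs, splits every node, and turns each branch into an unconstrained minimisation. Algorithm 1 then finds the stationary points. We describe these phases in order.

**Input reduction.** The network depends on $x$ only through $Wx$, where $W$ is the first weight matrix. We use the classical tiling of a zonotope by parallelotopes.

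**Lemma 9.** *There are at most $\binom nr$ faces of $X$, each of dimension at most $r$, whose images under $W$ cover $WX$. Each is computed by solving at most $n$ linear systems of size at most $N$.*

*Proof.* Let $I$ index a basis among the columns of $W$. For $j\notin I$, let $y^j$ be the kernel vector supported on $I\cup\{j\}$ with $y^j_j=1$. The face for $I$ fixes $x_j=l_j$ if the first non-zero entry of $y^j$ is positive, and $x_j=u_j$ otherwise.

Given a point of $WX$, minimise $\sum_i\epsilon^ix_i$ over its preimage in $X$, for a small $\epsilon>0$. This linear program has an optimal basis $I$. In the associated solution, non-basic variables of positive reduced cost are at their lower bounds, and those of negative reduced cost are at their upper bounds. The reduced cost of $x_j$ is $\sum_i\epsilon^iy^j_i$, which has the sign of the first non-zero entry of $y^j$. So the solution lies on the face for $I$. □

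Fix one of these faces and a class $t\ne c$. Parametrise the face by $[0,1]^N$, adding unused inputs if necessary, and rewrite $\tanh z=2\sigma(2z)-1$. Then $f_c-f_t$ becomes a scalar network $\varphi$ on $[0,1]^N$ with $N$ ReLU or Sigmoid nodes and height $O(B)$. The margin $\mu$ is the least of the values $\min\varphi$ over all faces and classes.

**Node splitting.** Let $\Lambda=2^{\kappa'NB}$ for a sufficiently large absolute integer $\kappa'$, and put
$$T=p+\log\Lambda+\lceil\log16N\rceil=O(Np).$$
A *branch* selects one row of the following table for each node $j$. Here $y_j$ is the value assigned to the node, and $Z_j$ is its input, computed from $x$ or from the values assigned to the previous layer.

| Node | Value $y_j$ | Constraints |
|---|---|---|
| ReLU | $0$ | $Z_j\le0$ |
| ReLU | $Z_j$ | $Z_j\ge0$ |
| Sigmoid | $0$ | $Z_j\le-T$ |
| Sigmoid | $1$ | $Z_j\ge T$ |
| Sigmoid | $\sigma(z_j)$, with a new variable $z_j$ | $z_j=Z_j$ and $-T\le z_j\le T$ |

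There are at most $3^N$ branches. In a branch, collect $x$ and the new variables in $\xi\in\mathbb R^\ell$, where $N\le\ell\le2N$. Together with $0\le x_i\le1$, the constraints give at most $6N$ inequalities $L_i(\xi)\le0$, each formed by subtracting one side from the other. Let $Y(\xi)$ be the resulting output, and let $\alpha(\xi)=\max_i\max(L_i(\xi),0)$ be the largest violation.

The functions $L_i$ and $Y$ are affine in $(\xi,\sigma(\xi))$ with height $O(NB)$. Both $Y$ and $\varphi$ are $\Lambda$-Lipschitz.

Let $\pi$ be the projection onto $[0,1]^N$. The activations are 1-Lipschitz and $\sigma(-T)\le2^{-T}$. So each $y_j$ differs from the true activation of $Z_j$ by at most $\alpha(\xi)+2^{-T}$. Also $\|x-\pi(x)\|_\infty\le\alpha(\xi)$. Each layer amplifies errors by at most $2^{O(B)}$, whence
$$|Y(\xi)-\varphi(\pi(x))|\le\Lambda\big(\alpha(\xi)+2^{-T}\big)\qquad\text{for all }\xi .\tag{4}$$

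By choosing rows layer by layer, any minimiser of $\varphi$ extends to a point $\xi^*$ of some branch with $\alpha(\xi^*)=0$. Call this branch *optimal*. By (4), $Y(\xi^*)\le\min\varphi+\Lambda2^{-T}$.

**Penalty function.** For $v\in\mathbb R^\ell$, define the continuously differentiable function
$$\mathcal L_v(\xi)=Y(\xi)+2^{5T}\sum_i\max(L_i(\xi),0)^2-v\cdot\xi .$$

**Lemma 10.** *In an optimal branch, let $|v|\le2^{-3T}$. Then $\mathcal L_v$ has a global minimiser $\hat\xi=(\hat x,\hat z)$. It satisfies $\|\hat\xi\|_\infty\le T+1$ and $\varphi(\pi(\hat x))\le\min\varphi+4\Lambda2^{-T}$.*

*Proof.* Write $\alpha=\alpha(\xi)$. We have $\|\xi\|_\infty\le T+\alpha$, so $|\xi-\xi^*|\le\ell(2T+\alpha)$. Since $\ell(\Lambda+1)\le2^T$ and $2T+1\le2^T$,
$$\mathcal L_v(\xi)-\mathcal L_v(\xi^*)\ge2^{5T}\alpha^2-2^{2T}(1+\alpha).$$
The right side tends to infinity with $|\xi|$ and is positive for $\alpha>2^{-T}$. So a minimiser exists and has $\alpha(\hat\xi)\le2^{-T}$.

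From $\mathcal L_v(\hat\xi)\le\mathcal L_v(\xi^*)$ we get
$$Y(\hat\xi)\le Y(\xi^*)+|v|\,|\hat\xi-\xi^*|\le Y(\xi^*)+2^{-T}.$$
Now apply (4). □

**Stationary points.** For each set $I$ of constraints, put
$$H_I(\xi)=\nabla\Big(Y+2^{5T}\sum_{i\in I}L_i^2\Big)=P_I(\xi,\sigma(\xi)).$$
The polynomial map $P_I$ has degree at most 3 and height $O(T)$. Choose an integer $q=O(T)$, with $q\ge4T+6N$, such that all $H_I$ are $q$-bounded on $[-2q,2q]^\ell$.

Apply Lemma 2 to these at most $2^{6N}$ maps together. This gives a grid $\Gamma$ of $2^{O(N^3)}$ points, each of norm at most $2^{-3T}$.

Put $\chi(\zeta)=4(T+1)(\sigma(\zeta)-\frac12)$, coordinatewise. For every $I$ and every $v\in\Gamma$, run Algorithm 1 on
$$F_{I,v}(\xi,\zeta)=\big(P_I(\chi(\zeta),\sigma(\xi))-v,\ \ \xi-\chi(\zeta)\big).$$
This is a $(2\ell,\ell,3,p')$-system for a suitable $p'=O(N^2T)$ with $p'\ge8\ell^2q$.

**Lemma 11.** *In an optimal branch, some returned point has an $x$-part $\tilde x$ with $\varphi(\pi(\tilde x))\le\min\varphi+2^{-p-1}$.*

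*Proof.* Take a good $v$ and the minimiser $\hat\xi$ of Lemma 10. For $I=\{i:L_i(\hat\xi)>0\}$, stationarity gives $H_I(\hat\xi)=v$. As $v$ is good, $|\det DH_I(\hat\xi)|>2^{-8\ell^2q}$.

Since $\|\hat\xi\|_\infty\le T+1$, there is $\hat\zeta$ with $\chi(\hat\zeta)=\hat\xi$ and $\sigma(\hat\zeta)\in[\frac14,\frac34]^\ell$. Then $\|\hat\zeta\|_\infty\le\ln3$ and $\chi'(\hat\zeta_i)\ge1$. Block elimination gives
$$|\det DF_{I,v}(\hat\xi,\hat\zeta)|=|\det DH_I(\hat\xi)|\prod_i\chi'(\hat\zeta_i)\ge2^{-p'}.$$

So $(\hat\xi,\hat\zeta)$ is a regular zero, and it is returned with error at most $2^{-T}$. By Lemma 10 and the Lipschitz bound on $\varphi$, the loss is at most $5\Lambda2^{-T}\le2^{-p-1}$. □

**Soundness and completeness.** We can now prove the main results. Write
$$\mathcal C=2^{O(N^4\log N)}\,n^r\,(nn')^{O(1)}.$$

**Theorem 1.** *Given an instance with ReLU, Sigmoid and Tanh nodes and an integer $p\ge B$, a rational point $\bar x\in X$ with $\gamma(\bar x)\le\mu+2^{-p}$ can be computed deterministically in time $\mathcal C\,p\,(\log p)^{2N+O(1)}$.*

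*Proof.* Run the phases above for all faces, classes and branches, and map the points $\pi(\tilde x)$ back to $X$. By Lemmas 9 and 11, one of them has $\gamma\le\mu+2^{-p-1}$. Evaluate $\gamma$ at each with error at most $2^{-p-2}$, and return a point with the least computed value.

There are at most $n'\binom nr2^{O(N^3)}$ calls to Algorithm 1. Each has at most $4N$ variables, at most $2N$ non-zero linear parts, degree 3 and precision parameter $O(N^3p)$. Lemma 8 gives the bound, which also covers the remaining work. □

The verifier runs Theorem 1 for $p=B,2B,4B,\dots$. In each round it computes $\bar\gamma$ with $|\bar\gamma-\gamma(\bar x)|\le2^{-p}$. It returns "safe" if $\bar\gamma>2^{1-p}$, and returns "unsafe" together with $\bar x$ if $\bar\gamma<-2^{-p}$.

**Theorem 2.** *On networks with any mixture of ReLU, Sigmoid and Tanh nodes, the verifier has the following properties.*

1. *If it returns "safe", the instance is safe. If it returns "unsafe", then $\bar x$ is a counter-example.*
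2. *It returns "safe" on every safe instance, and "unsafe" whenever $\mu<0$.*
3. *If $\mu\ne0$ and $p^*=B+\max(0,\log(1/|\mu|))$, it stops within time*
$$\mathcal C\,p^*(\log p^*)^{2N+O(1)}.$$

*Proof.* In every round, $\bar\gamma-2^{1-p}\le\mu\le\gamma(\bar x)\le\bar\gamma+2^{-p}$. This proves the first claim. It also shows that one of the two tests succeeds once $3\cdot2^{-p}<|\mu|$. Safe instances have $\mu>0$, so the second claim follows. The last round has $p=O(p^*)$, and summing the bound of Theorem 1 over the rounds proves the third. □

For $0<\epsilon\le1$ we have $(\log p)^{2N+O(1)}\le(N/\epsilon)^{O(N)}p^\epsilon$. So for each fixed $\epsilon$ the running time is $\mathcal C\,(p^*)^{1+\epsilon}$, with an exponent that is the same for all architectures.

## 5 LOWER BOUNDS

We show that linear relaxations cannot give Theorem 2, and that the factor $n^r$ cannot be replaced by a fixed polynomial under a standard hypothesis.

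**Linear relaxations.** Consider a verifier in which each branch restricts the network inputs and node inputs to intervals, and bounds each activation by linear functions valid on its interval. A branch is closed only if the relaxed margin is positive at every input consistent with it. This describes the relaxation and splitting of [10] on networks with one hidden layer. The following is an instance of the cluster effect in global optimisation [7].

**Lemma 12.** *For every even $N$ and rational $\mu>0$, there is an instance with $N$ Sigmoid nodes and margin $\mu$ on which such a verifier needs at least $(128\mu)^{-N/4}$ branches.*

*Proof.* Take $n=N/2$, $X=[1,2]^n$, $c=1$, $f_2=0$ and
$$f_1(x)=\mu+\sum_i\big(\sigma(x_i)+\sigma(-x_i)-1\big)\equiv\mu .$$
The inputs consistent with a branch form a box, with sides $\delta_i$ say. On $[1,2]$ we have $\sigma''\le-1/16$.

At the centre of the box, a linear lower bound for $\sigma(x_i)$ is at most the average of the two endpoint values. It therefore loses at least $\delta_i^2/128$. A closed branch must have $\sum_i\delta_i^2<128\mu$, and hence volume at most $(128\mu)^{n/2}$. The closed branches must cover $X$, which has volume 1. □

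For $\mu=2^{-p}$ these instances need $2^{\Omega(Np)}$ branches, whatever the splitting heuristic.

**Input dimension.** The next result is in the spirit of the recent hardness theorems for norm maximisation over zonotopes [4, 6]. We give a direct proof, using the usual grouping reduction to $k$-SUM (compare [18]) and finite differences of the activation.

**Theorem 3.** *Assume the Exponential Time Hypothesis. There is $\beta'>0$ such that, for every sufficiently large fixed $N$, no deterministic algorithm decides all instances with $\mu\ne0$, two outputs and one hidden layer of $N$ Sigmoid nodes in time $O((np^*)^{\beta'N})$.*

*Proof.* By [11] and the textbook reduction from 3-SAT, there is $\beta>0$ such that Subset Sum with $m$ positive integers of $O(m)$ bits cannot be solved in time $O(2^{\beta m})$. Let $\tau$ be the target and put $k=\lfloor(N-3)/2\rfloor$. Divide the integers into $k$ groups of nearly equal size.

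Let $0=a_0<\dots<a_L$ be the distinct subset sums of one group. Introduce inputs $x_1,\dots,x_L\in[0,1]$ and put
$$t=\sum_i(a_i-a_{i-1})x_i,\qquad u=\sum_i(a_i^2-a_{i-1}^2)x_i .$$
Setting the first $i$ inputs to 1 and the others to 0 gives $(t,u)=(a_i,a_i^2)$. For $i\ge1$, the signs of the coefficients show that this assignment minimises $u-(a_{i-1}+a_i)t$. Hence $u-t^2\ge(t-a_{i-1})(a_i-t)$ for all inputs. Choosing $i$ with $a_{i-1}\le t\le a_i$ gives
$$u-t^2\ge\operatorname{dist}(t,\{a_0,\dots,a_L\})^2 .$$

With one pair $(t_j,u_j)$ for each group, put
$$\Psi=\sum_{j=1}^k(u_j-t_j^2)+\Big(\sum_{j=1}^kt_j-\tau\Big)^2 .$$
If some subset sums to $\tau$, then $\min\Psi=0$. Otherwise the $k$ distances and $|\sum_jt_j-\tau|$ add up to at least 1, so $\Psi\ge1/(k+1)$.

The function $\Psi$ consists of one linear form and $k+1$ squares of affine forms, all of size $2^{O(m)}$. By Taylor's theorem,
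$$y=\frac{4\sigma(\eta y)-2}{\eta}+O(\eta^2|y|^3),\qquad y^2=\frac{\sigma(1+\eta y)+\sigma(1-\eta y)-2\sigma(1)}{\eta^2\sigma''(1)}+O(\eta^2y^4).$$
Take $\eta=2^{-O(m)}$ small enough and round the constants to $O(m)$ bits. This gives a network with $2k+3\le N$ nodes that approximates $\Psi-1/(2k+2)$ within $1/(4k+4)$. Pad it to $N$ nodes, use it as $f_c$, and let the other output be zero.

The instance is safe exactly when no subset sums to $\tau$. It has $|\mu|\ge1/(4k+4)$, $p^*=O(m)$ and $n=O(2^{m/k})$. Since $N\le6k$, the supposed algorithm solves Subset Sum in time $(2^{6\beta'm}+2^{m/k})\operatorname{poly}(m)$. This is a contradiction for $\beta'=\beta/7$ and $k>1/\beta$. □

Since $r\le N$, the exponent of $n$ in Theorem 2 is optimal up to a constant factor. In particular, under this hypothesis, Sigmoid networks admit no bound of the form $C(N)\operatorname{poly}(n,p^*)$, although ReLU networks do.

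## 6 CONCLUSIONS

We have extended the completeness guarantee of [10] from ReLU networks to networks with ReLU, Sigmoid and Tanh nodes. For every architecture, the resulting verifier runs in time quasi-linear in the bit size of the data and in $\log(1/|\mu|)$. Node splitting with linear relaxations can be exponential in the same quantity.

Two questions remain open. One is whether the factor $2^{O(N^4\log N)}$ can be lowered to $2^{O(N)}$ without losing the quasi-linear dependence on the precision. The other is the treatment of instances whose margin is exactly zero.
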